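# THE SIMULATION EFFORT LOST IN APPROXIMATING THE MINIMUM OF A SMOOTH COST FUNCTION ON A GRID

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the approximation of the minimum of a cost function over a grid of mesh $1/\nu$ from $n$ adaptively placed simulation steps. The noise is Gaussian, the dimension is fixed, and the function has Hölder smoothness $\beta>2$ and a nondegenerate interior minimizer. We measure mean squared error by the deficiency, the number of steps lost relative to simulating only the best system. We prove that the minimax deficiency has exact order
$$\min\left\{n,\ \max\left\{n^{2\beta/(3\beta-2)},\ (n/\nu)^{2\beta/(2\beta-1)}\right\}\right\}.$$
Thus adding alternatives can reduce the loss. We also determine, up to constants, the trade-off between deficiency and concentration of the effort on one system. When $\nu\ge n^{1/(2\beta)}$, an algorithm that knows only an upper bound on $\beta$ comes within a factor $O((\log n)^{4/3})$ of the optimum. When $\nu\ge n^{1/3}$, such adaptation must cost some power of $\log n$.

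## 1 INTRODUCTION

Suppose that alternative systems are indexed by the grid $\Theta_\nu=\{1/\nu,2/\nu,\dots,1\}^p$, where $\nu\ge2$, and that system $t$ has unknown cost $f(t)$. We allow $\nu=\infty$, meaning $\Theta_\infty=[0,1]^p$ and $1/\nu=0$. At step $i$ an algorithm chooses $X_i\in\Theta_\nu$, using earlier observations and possibly randomization, and observes
$$Y_i=f(X_i)+\xi_i,$$
where the $\xi_i$ are independent $N(0,\sigma^2)$ variables. After $n$ steps it returns an estimate $\hat\mu_n$ of $\mu(f)=\min_{t\in\Theta_\nu}f(t)$.

If the best system were known, its sample mean would have mean squared error $\sigma^2/n$. Define the *deficiency* $D_n(f)$ by
$$E(\hat\mu_n-\mu(f))^2=\frac{\sigma^2}{n}\left(1+\frac{D_n(f)}{n}\right).$$
When $D_n=o(n)$, the algorithm is as accurate as a run of about $n-D_n$ steps on the best system. Let $\Pi_n$ be the proportion of steps not spent on the most simulated system.

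Zheng and Calvin (2019) proposed an algorithm for approximating the minimum of finitely many costs. For fixed $\nu$ and $p=1$, they give an error bound of about $\sigma\sqrt{2\log(n\nu)/n}$. For a smooth cost function they also bound $\Pi_n$ by a multiple of $\nu(\log(n\nu)/n)^{1/4}$. Both bounds worsen as $\nu$ grows, and understanding large $\nu$ was their stated motivation. Our goal is to find how far the error and the concentration can be improved for smooth costs, for all $\nu$ and all large $n$.

Write $|\cdot|$ for the maximum norm. Fix $0<2a<L$ and $0<r<1/4$. For $\beta>2$, let $q$ be the largest integer less than $\beta$. The class $\mathscr F_\beta$ consists of the functions $f\in C^q([0,1]^p)$ with the following properties:

- The partial derivatives of orders $2,\dots,q$ are bounded by $L$.
- Those of order $q$ are Hölder continuous with exponent $\beta-q$ and constant $L$.
- For some $t^*\in[r,1-r]^p$, we have $f(t)-f(t^*)\ge a|t-t^*|^2$ for all $t$.

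Convexity is not assumed, and the class is closed under adding constants. With $\Lambda=p^2L/2$, every member satisfies
$$a|t-t^*|^2\le f(t)-f(t^*)\le\Lambda|t-t^*|^2. \tag{1}$$
Positive constants $c,C,m_0,n_0$ may depend on $p,\beta,a,L,r,\sigma$, but never on $n$, $\nu$ or $f$. We write $\asymp$ for equality up to such constants.

Set
$$d=d_\beta(n,\nu)=\min\left\{n,\ \max\left\{n^{2\beta/(3\beta-2)},\ (n/\nu)^{2\beta/(2\beta-1)}\right\}\right\}.$$
Theorem 1 shows that the smallest worst-case deficiency on $\mathscr F_\beta$ is of order $d$. Theorem 2 gives the best deficiency under any constraint on $E\Pi_n$. Theorems 3 and 4 bound the cost of not knowing $\beta$.

## 2 BACKGROUND

The minimax rate for locating the minimizer from sequential noisy evaluations is $n^{-(\beta-1)/(2\beta)}$ (Chen 1988; Polyak and Tsybakov 1990). Recent work has sharpened rates for the optimization error, including the dependence on dimension (Zhang et al. 2026; Paquier et al. 2026).

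The minimum value can be estimated at the faster rate $n^{-1/2}$. Mokkadem and Pelletier (2007) proved a central limit theorem for a scheme that takes extra observations alongside a Kiefer–Wolfowitz recursion. Belitser et al. (2012) obtained the rate for every $\beta>2$ by zooming and polynomial fitting. Akhavan et al. (2020) treated strongly convex functions. These results concern the leading term of the error on a continuous domain. We know of no earlier determination of the second-order term over a smoothness class, or of its dependence on a grid.

Deficiency was introduced by Hodges and Lehmann (1970). Golubev and Levit (1996) studied second-order minimax risk in a nonparametric problem without adaptive sampling.

Several of our ideas have precedents. The algorithm of Section 3 is a grid version of the approach of Belitser et al. (2012). Its balance between discarded pilot observations and the fourth moment of a location error appears in a parametric quantum estimation problem in Bagan et al. (2005). The principle that information about a slope must be paid for by sampling away from the optimum underlies the regret bound of Shamir (2013). In our problem such samples might be reused, and the lower bound must account for this. Section 6 uses the scale selection idea of Lepski (1990) and an argument in the style of Brown and Low (1996).

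Our setting is narrower than that of Zheng and Calvin (2019), who allow unknown variances and only $2+\varepsilon$ moments. Our algorithms use the smoothness of $f$, while theirs does not. Our lower bounds apply to every algorithm.

## 3 THE ALGORITHM

Let $t_\nu$ be a minimizer of $f$ on $\Theta_\nu$, and put $R(t)=f(t)-\mu(f)$. Then $0\le R\le\Lambda$ on the grid. Set $\eta=a/256$, and fix an integer $K\ge\beta$ with $\Lambda/K^2\le a/128$. By a *polynomial* we mean one of degree less than $K$ in each variable.

Let $Q\subset[0,1]^p$ be a cube of side $h\ge2K/\nu$. Divide each side into $2K$ equal intervals, and choose a grid coordinate in every odd-numbered one. The resulting $K^p$ grid points form the *stencil* of $Q$. Distinct chosen coordinates differ by at least $h/(2K)$, and every point of $Q$ is within $h/K$ of the stencil.

A *zoom step* simulates each stencil point equally often and finds the point $\hat x$ with the smallest sample mean. It replaces $Q$ by the cube of side $h/2$ centered at $\hat x$, shifted as little as necessary to lie in $Q$. We write $3Q$ for the cube concentric with $Q$ of side $3h$.

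**Lemma 1** Let $f\in\mathscr F_\beta$. Let $Q$ be as above and contain $t^*$ and $t_\nu$, and let $G$ be a polynomial.

(a) If all sample means in a zoom step have error at most $\eta h^2$, then the new cube contains $t^*$ and $t_\nu$.

(b) If $|G-f|\le\epsilon$ on the stencil, then the partial derivatives of $G-f$ of order $k\le2$ are bounded by $C(\epsilon+h^\beta)h^{-k}$ on $3Q\cap[0,1]^p$.

(c) If the first partial derivatives of $G-f$ are bounded by $g$ on $Q$, and $\hat t$ minimizes $G$ on $Q\cap\Theta_\nu$, then $R(\hat t)\le C(g^2+g/\nu)$.

*Proof.* (a) By (1),
$$f(t_\nu)-f(t^*)\le f(\hat x)-f(t^*)\le \Lambda h^2/K^2+2\eta h^2\le ah^2/64.$$
So $\hat x$ and $t_\nu$ are within $h/8$ of $t^*$. The cube centered at $\hat x$ therefore contains $t^*$ and $t_\nu$, and the shift removes no point of $Q$.

(b) Let $T$ be the Taylor polynomial of $f$ of degree $q$ at $t^*$. Derivatives of $f-T$ of order $k\le2$ are bounded by $Ch^{\beta-k}$ on $3Q\cap[0,1]^p$. In particular, $|G-T|\le\epsilon+Ch^\beta$ on the stencil. Expand $G-T$ in the tensor-product Lagrange basis of the stencil. By the separation of the coordinates, the basis functions have derivatives of order $k$ bounded by $Ch^{-k}$ on $3Q$.

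(c) Since $G(\hat t)\le G(t_\nu)$, we have $R(\hat t)\le pg|\hat t-t_\nu|$. Also $\mu(f)-f(t^*)\le\Lambda/\nu^2$, so (1) gives $|\hat t-t_\nu|\le C(\sqrt{R(\hat t)}+1/\nu)$. Combining the two inequalities proves the claim. ∎

For a pilot budget $m$, define
$$\omega(m)=\min\{m^{1/(2\beta)},\nu\},\qquad s(m)=\frac{\omega(m)}{\sqrt m},\qquad \rho(m)=s(m)^2+\frac{s(m)}{\nu}.$$
Here $1/\omega(m)$ is the width of the final cube, $s(m)$ is the accuracy of the estimated slope, and $\rho(m)$ is the resulting excess cost. The function $\rho$ decreases, $\rho(m/2)\le2\rho(m)$, and $\rho(m)\ge1/m$ for $m\ge1$.

**Algorithm 1** takes a pilot budget $m_0\le m\le n/2$, with $m_0$ a large constant.

1. Let $J$ be the least $j\ge0$ with $2^{-j}\le4K/\omega(m)$. Starting from $[0,1]^p$, make $J$ zoom steps, dividing $m/2$ simulation steps equally among them (rounding down). Call the final cube $Q$.
2. If $\omega(m)<\nu$, divide $m/2$ steps equally among the stencil points of $Q$. Let $G$ interpolate the sample means, and let $\hat t$ minimize $G$ on $Q\cap\Theta_\nu$.
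3. If $\omega(m)=\nu$, instead divide these steps among all grid points of $Q$, of which there are at most $(4K+1)^p$. Let $\hat t$ have the smallest sample mean.
4. Spend all remaining steps at $\hat t$ and return their sample mean.

**Proposition 1** Algorithm 1 satisfies $n\Pi_n\le m$ and, for every $f\in\mathscr F_\beta$,
$$D_n(f)\le2m+Cn^2\rho(m)^2. \tag{2}$$

*Proof.* The bound on $\Pi_n$ is immediate. We have $J\le C\log m$, and every cube to which a zoom step is applied has side at least $m^{-1/(2\beta)}$. By Lemma 1(a) and the Gaussian tail bound, the probability that $Q$ misses $t^*$ or $t_\nu$ is at most
$$C(\log m)\exp\left(-cm^{1-2/\beta}/\log m\right)\le Cm^{-2}\le C\rho(m)^2.$$

Suppose that $Q$ contains both points, and let $\epsilon$ be the largest error of a sample mean in step 2 or 3. Conditionally on step 1, $E\epsilon^4\le Cm^{-2}$. In step 2 the cube has side of order $m^{-1/(2\beta)}$, so Lemma 1(b) and (c) apply with $g=C\omega(m)(\epsilon+m^{-1/2})$. In step 3 we have $R(\hat t)\le2\epsilon$ and $\rho(m)\ge m^{-1/2}$. In either case, $ER(\hat t)^2\le C\rho(m)^2$.

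The noise in step 4 is independent of $\hat t$. Hence the mean squared error is at most $\sigma^2/(n-m)+C\rho(m)^2$, which gives (2). ∎

For $m<m_0$, simulating one fixed system throughout also satisfies the conclusions of Proposition 1, after increasing $C$.

The two terms in (2) balance at $m=d$. Precisely,
$$n^2\max\{s(d)^4,\ s(d)^2/\nu^2\}=d,\qquad \frac{n\,\omega(d)^2}{\nu^2}\le d. \tag{3}$$
If $\nu\ge n^{1/(2\beta)}$, then $d$ equals the inner maximum in its definition and $s(d)^2=d^{-(\beta-1)/\beta}$. Substitution gives the equality. Otherwise $d=n$, $s(d)^2=\nu^2/n$ and $\nu^4\le n$, and the equality again holds. The inequality follows because $n\omega(d)^2/\nu^2=d\,ns(d)^2/\nu^2\le d^2/n$. In particular,
$$d\le n^2\rho(d)^2\le4d. \tag{4}$$

## 4 MAIN RESULT

**Theorem 1** Let $\beta>2$. For all $n\ge n_0$ and $2\le\nu\le\infty$,
$$\inf\ \sup_{f\in\mathscr F_\beta}D_n(f)\asymp d_\beta(n,\nu),$$
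where the infimum is over all algorithms with budget $n$.

There are three regimes.

| Grid | Order of the minimax deficiency |
|---|---|
| $\nu\le n^{1/(2\beta)}$ | $n$ |
| $n^{1/(2\beta)}\le\nu\le n^{(\beta-1)/(3\beta-2)}$ | $(n/\nu)^{2\beta/(2\beta-1)}$ |
| $\nu\ge n^{(\beta-1)/(3\beta-2)}$ | $n^{2\beta/(3\beta-2)}$ |

The optimal root mean squared error is of order $n^{-1/2}$ for every $\nu$, with no logarithmic factor. The error $(1+o(1))\sigma/\sqrt n$ is attainable uniformly on $\mathscr F_\beta$ if and only if $\nu/n^{1/(2\beta)}\to\infty$. Fine grids help because smoothness makes a near tie between neighboring systems less costly to resolve.

The upper bound follows from (2) and (4) with $m=d/2$. For the lower bound we use two oscillating perturbations of a quadratic. The even perturbation shows that a small deficiency limits exploration. The odd one shows that limited exploration forces a large deficiency.

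Let $z$ have all coordinates equal to $(\lfloor\nu/2\rfloor+1/2)/\nu$, or to $1/2$ if $\nu=\infty$. Thus $z\in[1/2,3/4]^p$ lies midway between grid points. Fix $b\in(a,L/2)$ and let $f_0(t)=b\sum_{k}(t_k-z_k)^2$. Write $x=t_1-z_1$ and $x_0=1/(2\nu)$. For $1\le\omega\le\nu$, define
$$\psi(t)=\sin^2(\omega x/2),\qquad \phi(t)=\sin(\omega x),\qquad f_{A,B}=f_0+A(\psi-1)+B\phi.$$

There is a constant $\varepsilon\in(0,L/2]$ such that $f_{A,B}\in\mathscr F_\beta$ whenever
$$|A|,|B|\le\varepsilon\omega^{-\beta}. \tag{5}$$
Indeed, the derivatives of the perturbation of orders $1,\dots,q$ are at most $2\varepsilon$, and the relevant Hölder constant is at most $4\varepsilon$. For small $\varepsilon$, the second derivative of $f_{A,B}$ in $x$ stays in $[2a,L]$ and the minimizer stays in $[r,1-r]^p$.

The function $f_{A,0}$ is even and convex in $x$, so its grid minimum occurs at $x=\pm x_0$. Therefore
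$$\mu(f_{A,0})=\mu(f_0)-A(1-\psi_0),\qquad \psi_0=\sin^2(\omega x_0/2)\le\frac{\omega^2}{16\nu^2}. \tag{6}$$
Put $\Psi=\sum_{i\le n}\psi(X_i)$, and note that $\phi^2\le4\psi$.

Fix an algorithm with $\sup_{\mathscr F_\beta}D_n\le u$, where $u\ge0$. Let $P_f$ be the law of its history, including its random seed, when the cost is $f+w$ and $w\sim N(0,\sigma^2)$. Write $E_f$ for the corresponding expectation. We abbreviate the subscript $f_{A,B}$ to $A,B$.

The sampling rule contributes no factor involving $w$ to the likelihood. Hence, given the history, $\mu(f)+w$ is normal with variance $\sigma^2/(n+1)$ and mean
$$U_f=\mu(f)+\frac1{n+1}\sum_{i=1}^n(Y_i-f(X_i)).$$
Subtracting this variance from the mean squared error gives, for $f\in\mathscr F_\beta$,
$$E_f(\hat\mu_n-U_f)^2\le\frac{\sigma^2(u+1)}{n^2}. \tag{7}$$

Under $P_f$, the conditional law of $Y_k$ given $X_k$ and the past is normal. Its mean is $f(X_k)+k^{-1}\sum_{i<k}(Y_i-f(X_i))$ and its variance is $\sigma^2(k+1)/k$. For a function $g$, set
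$$V_k(g)=\min_{v\in\mathbb R}\Big\{v^2+\sum_{i\le k}(g(X_i)-v)^2\Big\}.$$
The updating formula for a sum of squared deviations gives
$$V_k(g)-V_{k-1}(g)=\frac{k}{k+1}\Big(g(X_k)-\frac1k\sum_{i<k}g(X_i)\Big)^2.$$
The chain rule for Kullback–Leibler divergence now yields
$$\mathrm{KL}(P_f\,\|\,P_{f+g})=\frac{E_fV_n(g)}{2\sigma^2}. \tag{8}$$
Since $V_k(g)$ is known before $Y_k$ is drawn, the same formula holds for a history stopped just before $V_k(g)$ would exceed a given level, with $V_n$ replaced by its stopped value.

**Lemma 2** Every interval of length $\alpha>0$ in $[-\varepsilon\omega^{-\beta},\varepsilon\omega^{-\beta}]$ contains a value $A$ with
$$E_{A,0}\Psi\le u+\frac{n\omega^2}{\nu^2}+\frac{4\pi^2\sigma^2}{\alpha^2}.$$

*Proof.* Fix $w$, and give $A$ the squared-cosine density on the interval. This density has Fisher information $4\pi^2/\alpha^2$. The van Trees inequality (Gill and Levit 1995) states that the Bayes risk for estimating an affine function of $A$ is at least its squared slope divided by the sum of the prior information and the prior mean of the information in the data.

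For the cost $f_{A,0}+w$, the score is the martingale sum $\sigma^{-2}\sum_i(\psi(X_i)-1)\xi_i$. The information is therefore
$$\sigma^{-2}E\sum_i(1-\psi(X_i))^2\le\sigma^{-2}(n-E\Psi).$$
Let $\bar\Psi_w$ be the prior mean of $E\Psi$. By (6),
$$\frac1n\left(1+\frac un\right)\ge\frac{(1-\psi_0)^2}{n-\bar\Psi_w+4\pi^2\sigma^2/\alpha^2}.$$
Since $(1-\psi_0)^2/(1+u/n)\ge1-2\psi_0-u/n$, we obtain
$$\bar\Psi_w\le u+2n\psi_0+4\pi^2\sigma^2/\alpha^2.$$
Average over $w$, and choose an $A$ at which $E_{A,0}\Psi$ is no larger than its prior mean. ∎

**Lemma 3** Suppose that $|A|\le\varepsilon\omega^{-\beta}$, $m\ge\omega^{2\beta}$ and $P_{A,0}(V_n(\phi)\le m)\ge1/2$. Then
$$u+1\ge cn^2\left(\frac{\omega^2}{m}+\frac{\omega}{\nu\sqrt m}\right)^2.$$

*Proof.* Take $B=\min\{\varepsilon,\sigma/4\}m^{-1/2}$, which satisfies (5), and put $y=B\omega$. We first show that
$$\mu(f_{A,0})-\mu(f_{A,\pm B})\ge\kappa:=\max\left\{\frac{y}{4\nu},\frac{y^2}{16L}\right\}. \tag{9}$$
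Suppose that $x_0\le x\le1/\omega$ and that both $x$ and $-x$ correspond to grid coordinates. Evaluating $f_{A,\pm B}$ at the appropriate one shows that the left side of (9) is at least
$$yx/2-L(x^2-x_0^2)/2.$$
The choice $x=x_0$ gives $y/(4\nu)$, which proves (9) if $y/(4L)<1/\nu$. Otherwise there is a suitable $x\in[y/(4L),y/(2L)]$, because this interval has length at least $1/\nu$ and $\omega y/(2L)\le\varepsilon/(2L)\le1/4$. That choice gives at least $y^2/(16L)$, and (9) follows.

Stop the history just before $V_k(\phi)$ would exceed $m$. By the stopped version of (8) and Pinsker's inequality, the stopped laws under $P_{A,0}$ and $P_{A,\pm B}$ are at total variation distance at most $B\sqrt m/(2\sigma)\le1/8$. On $\{V_n(\phi)\le m\}$ the stopped history is the full history. Hence the pointwise minimum of the densities of the three full laws has integral at least $1/2-1/8-1/8=1/4$.

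The sum in the definition of $U_f$ is affine in $f$, so it cancels in a second difference. For every history, whatever points were simulated,
$$2U_{A,0}-U_{A,B}-U_{A,-B}=2\mu(f_{A,0})-\mu(f_{A,B})-\mu(f_{A,-B})\ge2\kappa.$$
Thus $\hat\mu_n$ is at distance at least $\kappa/2$ from one of the three values of $U$. Integrating against the minimum density and applying (7) three times gives $3\sigma^2(u+1)/n^2\ge\kappa^2/16$. ∎

*Proof of the lower bound in Theorem 1.* We may assume that $u=\max\{0,\sup D_n\}\le d$. Take $\omega=\omega(d)$ and apply Lemma 2 to $[0,\varepsilon d^{-1/2}]$. By (3), there is an $A$ with $E_{A,0}\Psi\le Cd$.

Since $V_n(\phi)\le\sum_i\phi(X_i)^2\le4\Psi$, Markov's inequality gives the hypothesis of Lemma 3 with $m=C'd$ for some constant $C'\ge1$. Hence $u+1\ge cn^2\rho(d)^2\ge cd$. As $d\ge n^{2/3}$, the result follows for $n\ge n_0$. ∎

The lower bound proof also works with $\beta=2$, if the smoothness conditions are replaced by $f\in C^2$ with second derivatives bounded by $L$. In that case $d=n$. On such a class, no algorithm uniformly attains $(1+o(1))\sigma/\sqrt n$, however fine the grid.

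## 5 CONCENTRATION RATE

An algorithm can make $\Pi_n$ zero by never exploring. The relevant question is therefore how much accuracy a given concentration permits.

**Theorem 2** Let $\beta>2$, $n\ge n_0$, $2\le\nu\le\infty$ and $1\le m\le n$. Among algorithms satisfying $E\Pi_n\le m/n$ for every $f\in\mathscr F_\beta$,
$$\inf\ \sup_{f\in\mathscr F_\beta}D_n(f)\asymp d+n^2\rho(m)^2,$$
with constants independent of $m$. This order is attained with $\Pi_n\le m/n$ almost surely.

*Proof.* For the upper bound, use Proposition 1 with pilot budget $\min\{m,d\}/2$, together with (4).

For the lower bound, take $\omega=\omega(m)$ and $A=0$. In the definition of $V_n(\phi)$, choose $v$ to be the value of $\phi$ at the most simulated system. This gives $V_n(\phi)\le1+4n\Pi_n$, so $E_{0,0}V_n(\phi)\le5m$. Lemma 3, applied with $10m$, yields $u+1\ge cn^2\rho(m)^2$. Combine this with $u\ge cd$ from Theorem 1. ∎

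For $0<\theta\le1$ we have $\rho(\theta d)\ge\theta^{-1/4}\rho(d)$. Consequently every algorithm with worst-case deficiency $O(d)$ has worst-case $E\Pi_n$ at least of order
$$\frac dn=\min\left\{1,\ \max\left\{n^{-(\beta-2)/(3\beta-2)},\ \left(n\nu^{-2\beta}\right)^{1/(2\beta-1)}\right\}\right\},$$
and Algorithm 1 attains this order.

For example, take $\beta=3$ and $\nu\ge n^{2/7}$. The optimal proportion is then of order $n^{-1/7}$, whereas the expression $\nu(\log(n\nu)/n)^{1/4}$ exceeds one. The two results do not conflict, since Zheng and Calvin (2019) hold $f$ and $\nu$ fixed as $n\to\infty$.

## 6 UNKNOWN SMOOTHNESS

The proof of Theorem 2 uses the constraint on $\Pi_n$ only at the quadratics $f_0+w$. An algorithm that is nearly optimal on a rough class must therefore explore heavily even on some quadratic. To be nearly optimal on a smoother class as well, it must lose far fewer steps than it spends exploring. We now construct an algorithm that does so by reusing its exploration.

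Assume that $\beta\le\bar\beta$ for a known $\bar\beta$, and take $K\ge\bar\beta$. Constants may now also depend on $\bar\beta$. Put $\ell=\log n$, $\bar n=n/(C_1\ell)$ and $h_j=2^{-j}$. Let $J$ be the largest $j$ with $h_j\ge\max\{\bar n^{-1/4},2K/\nu\}$, and let $k_0$ be the least $j$ with $2h_j<r$. For $0\le j\le J$, define
$$M_j=\max\left\{\left(\frac{\bar n}{h_j^2}\right)^{2/3},\frac{\bar n}{\nu h_j}\right\},\qquad \epsilon_j=\frac{\eta}{\sqrt{M_j}},\qquad m_j=\left\lceil\frac{6\sigma^2\ell}{\epsilon_j^2}\right\rceil.$$
Then
$$h_j^{-4}\le M_j\le\bar n,\qquad 2\le M_{j+1}/M_j\le2^{4/3},\qquad m_j\le C\ell M_j. \tag{10}$$
We can thus fix the constant $C_1$ so that $2K^p\sum_jm_j\le n$.

A *block of level $j$* consists of $m_j$ steps at one point. A polynomial *fits from level $k$* if, for every block of level $j\ge k$ run so far, its value at the block's point is within $2\epsilon_j$ of the block's mean. Finding such a polynomial is a linear feasibility problem. Let $\bar Y$ denote the mean of all $n$ observations.

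**Algorithm 2** starts from $Q_0=[0,1]^p$.

1. For $j=0,\dots,J$, run a block of level $j$ at each point of the stencil $S_j$ of $Q_j$. For $j<J$, use these blocks as a zoom step to obtain $Q_{j+1}$.
2. Find the least level in $\{k_0,\dots,J\}$ from which a polynomial fits, and let $G_1$ be such a polynomial. Let $\hat t$ minimize $G_1$ on $Q_J\cap\Theta_\nu$.
3. For $k_0\le j\le J$ and $x\in S_j$, run a block of level $j$ at the reflected point $2\hat t-x$. Spend all remaining steps at $\hat t$.
4. Repeat the search of step 2 using all blocks, obtaining a level $\hat k$ and a polynomial $G_2$. Let $I$ be the set of all steps except those in blocks of level below $\hat k$. Return the projection onto $[\bar Y-\Lambda,\bar Y]$ of
$$\tilde\mu=G_2(\hat t)+\frac1n\sum_{i\in I}(Y_i-G_2(X_i)).$$

Among fitting polynomials $G$, choose the one for which $G-Y_1$ has the least Euclidean coefficient norm. Break other ties lexicographically. If any instruction is impossible, spend the remaining budget at a fixed grid point and return $\bar Y$.

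**Theorem 3** Algorithm 2 depends on $p,a,L,r,\sigma,\bar\beta,n,\nu$, but not on $\beta$. For each $\beta\in(2,\bar\beta]$, all $n\ge n_0$ and all $\nu\ge n^{1/(2\beta)}$, it satisfies
$$\sup_{f\in\mathscr F_\beta}D_n(f)\le C\,d_\beta(n,\nu)(\log n)^{4/3}.$$

*Proof.* Let $\bar\xi$ be the mean of all the noise variables, and set
$$W=\hat\mu_n-\mu(f)-\bar\xi=\hat\mu_n-\bar Y+\frac1n\sum_iR(X_i).$$
The design points and $\hat\mu_n-\bar Y$ depend only on the differences $Y_i-Y_1$. By induction, they depend only on the differences $\xi_i-\xi_1$, which are independent of $\bar\xi$. Therefore
$$D_n(f)=n^2EW^2/\sigma^2. \tag{11}$$
Since $\mu(f)+\bar\xi\in[\bar Y-\Lambda,\bar Y]$, the final projection cannot increase $|W|$, and $|W|\le\Lambda$ always.

With probability at least $1-C\ell n^{-3}$, every block of level $j$ has mean noise at most $\epsilon_j$ in absolute value. The complementary event contributes $o(1)$ to (11), so we work on this event. By (10), $\epsilon_j\le\eta h_j^2$. Lemma 1(a) shows that every $Q_j$ contains $t^*$ and $t_\nu$. For $j\ge k_0$ the reflected points lie in $3Q_j\subset(0,1)^p$, and so they belong to the grid.

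The Taylor polynomial $T$ at $t^*$ satisfies $|f-T|\le C_Th_j^\beta$ on $3Q_j$ for $j\ge k_0$, where $C_T$ is a constant. By (10), the ratio $h_j^\beta/\epsilon_j$ decreases in $j$. At $j=J$ it is at most
$$C\max\{\bar n^{1/2-\beta/4},(\bar n/n)^{1/2}\}\to0,$$
because $\nu\ge n^{1/(2\beta)}$. For large $n$ there is thus a least $j^*\in\{k_0,\dots,J\}$ with $C_Th_{j^*}^\beta\le\epsilon_{j^*}$. Write $h_*,M_*,\epsilon_*$ for the quantities at this level.

The polynomial $T$ fits from level $j^*$ in both searches. Hence both searches succeed at a level no larger than $j^*$. For $G=G_1$ and $G=G_2$ we have $|G-f|\le3\epsilon_*$ on $S_{j^*}$. By Lemma 1(b),
$$\text{derivatives of }G-f\text{ of order }k\le2\text{ are bounded by }C\epsilon_*h_*^{-k}\text{ on }3Q_{j^*}. \tag{12}$$
Lemma 1(c) and the definition of $M_*$ now give
$$nR(\hat t)\le C\ell\left(\frac{\bar n}{M_*h_*^2}+\frac{\bar n}{\nu h_*\sqrt{M_*}}\right)\le C\ell\sqrt{M_*}.$$

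Put $e=G_2-f$. Expanding the definition of $\tilde\mu$ yields
$$n(\tilde\mu-\mu(f)-\bar\xi)=nR(\hat t)+\sum_{i\notin I}(e(\hat t)-\xi_i)-\sum_{j=\hat k}^{J}m_j\sum_{x\in S_j}\big(e(x)+e(2\hat t-x)-2e(\hat t)\big).$$

Consider first a level $j<j^*$. By (12), $|e(\hat t)|\le C\epsilon_*\le C\epsilon_j$. If $j<\hat k$, its blocks have mean noise at most $\epsilon_j$. If $j\ge\hat k$, then $|e|\le3\epsilon_j$ at its block points. Either way the level contributes at most $Cm_j\epsilon_j\le C\ell\sqrt{M_j}$. By (10), these contributions sum to at most $C\ell\sqrt{M_*}$.

At a level $j\ge j^*$, (12) bounds each second difference by $Ch_j^2\epsilon_*/h_*^2$. Since $M_jh_j^2$ decreases geometrically, these levels contribute at most
$$C\ell\,\frac{\epsilon_*}{h_*^2}\sum_{j\ge j^*}M_jh_j^2\le C\ell\sqrt{M_*}.$$
It follows from (11) that $D_n(f)\le C\ell^2M_*$.

Finally, $h_*\ge cM_*^{-1/(2\beta)}$. This follows from the minimality of $j^*$ if $j^*>k_0$, and from $M_*\ge1$ if $j^*=k_0$. Substituting into the definition of $M_*$ gives
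$$M_*\le C\max\left\{\bar n^{2\beta/(3\beta-2)},(\bar n/\nu)^{2\beta/(2\beta-1)}\right\}\le C\ell^{-2/3}d,$$
since both exponents exceed $2/3$. ∎

For cumulative regret, adaptation to unknown smoothness can carry a polynomial penalty (Locatelli and Carpentier 2018). Theorem 3 shows that the penalty for deficiency is at most logarithmic. It cannot be removed altogether.

**Theorem 4** Let $2<\beta<\beta'$, $0\le\gamma<2\beta/(3\beta-2)$ and $\nu\ge n^{1/3}$. For $n\ge n_0$, every algorithm with $\sup_{\mathscr F_{\beta'}}D_n\le n^\gamma$ satisfies
$$\sup_{f\in\mathscr F_\beta}D_n(f)\ge c\,d_\beta(n,\nu)(\log n)^{(\beta-2)/(3\beta-2)}.$$
Here $c$ and $n_0$ may also depend on $\gamma$.

For these grids, $d_\beta=n^{2\beta/(3\beta-2)}$ for every $\beta>2$, and the exponent decreases in $\beta$. The hypothesis therefore covers any algorithm within a power of $\log n$ of optimal on $\mathscr F_{\beta'}$.

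*Proof.* Put $\zeta=\frac12(2\beta/(3\beta-2)-\gamma)$ and $\delta=\zeta\sigma^2/40$. Suppose that
$$\sup_{\mathscr F_\beta}D_n\le u:=\theta\,n^{2\beta/(3\beta-2)}\ell^{(\beta-2)/(3\beta-2)},$$
where $\theta$ is a small constant chosen below. Define
$$\alpha=\sqrt{\delta\ell/u},\qquad \omega=(\varepsilon/(2\alpha))^{1/\beta},\qquad m=8\sigma\sqrt u/\alpha.$$
For large $n$ we have $1\le\omega\le\nu$ and $m\ge\omega^{2\beta}$. Since $u^{1-1/\beta}\ge n^{1/2}$ for large $n$, we also have
$$n\omega^2/\nu^2\le Cn^{1/3}u^{1/\beta}\le Cun^{-1/6}=o(m).$$

Lemma 2 provides $A\in[\alpha,2\alpha]$ with $E_{A,0}\Psi\le2u$. Choosing $v=-1$ shows that $V_n(\psi-1)\le1+\Psi$. By (8),
$$\mathrm{KL}(P_{A,0}\,\|\,P_{0,0})\le\frac{2\alpha^2(2u+1)}{\sigma^2}\le\frac{\zeta\ell}{8}. \tag{13}$$

If $P_{A,0}(\Psi\le m)\ge1/2$, then Lemma 3, applied with $4m$, gives
$$u+1\ge cn^2\omega^4/m^2=c'\theta^{-(3-2/\beta)}u,$$
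where $c'$ does not depend on $\theta$. Fix $\theta$ small enough to make this impossible. Then $P_{A,0}(\Psi>m)>1/2$.

On $\{\Psi>m\}$, equation (6) and $n\psi_0=o(m)$ give
$$U_{0,0}-U_{A,0}=A\left(\frac{\Psi+1}{n+1}-\psi_0\right)\ge\frac{\alpha m}{2n}=\frac{4\sigma\sqrt u}{n}.$$
By (7) and Markov's inequality, $|\hat\mu_n-U_{A,0}|\le3\sigma\sqrt u/n$ with $P_{A,0}$-probability at least $3/4$. Thus the event
$$H=\{|\hat\mu_n-U_{0,0}|\ge\sigma\sqrt u/n\}$$
has $P_{A,0}(H)\ge1/4$.

All the functions $f_0+w$ belong to $\mathscr F_{\beta'}$. So (7) holds for $f_0$ with $n^\gamma$ in place of $u$, and $P_{0,0}(H)\le(n^\gamma+1)/u\le n^{-\zeta}$. The data-processing inequality gives
$$\mathrm{KL}(P_{A,0}\,\|\,P_{0,0})\ge P_{A,0}(H)\log\frac1{P_{0,0}(H)}-\log2\ge\frac{\zeta\ell}{4}-\log2.$$
This contradicts (13) for large $n$. ∎

## 7 CONCLUSIONS

For Gaussian noise and costs of smoothness $\beta>2$ with a nondegenerate interior minimizer, we have determined the order of the simulation effort lost by not knowing the best grid point. The loss is a constant fraction of the budget on coarse grids, decreases as the grid is refined, and levels off at $n^{2\beta/(3\beta-2)}$. We have also determined how accuracy deteriorates when the effort is concentrated further.

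Our bounds do not identify the leading constants. For $\nu\ge n^{1/3}$, the price of unknown smoothness lies between constant multiples of $(\log n)^{(\beta-2)/(3\beta-2)}$ and $(\log n)^{4/3}$, and the exact power remains open.
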